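# No Spurious Minima in Learning Partitions from Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $I$ slots holds one of $N$ tokens, every token belongs to one of $K$ hidden classes, and the label of a context is given by an unknown table of these classes. We train token embeddings together with a multilinear head, using the squared loss and weight decay. We prove that for every table, and for all class frequencies outside the zero set of one polynomial, the empirical loss has no spurious local minima once each token has been seen logarithmically often. Gradient flow from almost every initialization, in every embedding dimension $D>K$, then converges to a model that is accurate on all $N^I$ contexts. Its embeddings form $K$ tight, separated clusters and reproduce the analogies present in the table. For equally frequent tokens, order $N\ln(N)$ samples suffice, which is optimal. Under Zipf's law a random partition avoids the exceptional class frequencies. Every table, including parity, is then learned from $N\,\mathrm{polylog}(N)$ samples.

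## 1 Introduction

A language model is never told which words are interchangeable. It has to infer this from the contexts in which they occur, and these contexts consist of words that are equally unknown. Buchholz [4] isolated this difficulty in a simple model: tokens fall into a few hidden classes, and labels depend only on the classes. He showed that order $N\ln(N)$ random samples determine the classes, and that the problem is NP-complete in the worst case. His main question was whether gradient training of token embeddings finds them.

The answer in [4] is partial. With order $N^2\ln^2(N)$ samples, an almost correct solution is stable under gradient flow. For slot-wise linear models with small initialization, embeddings of the same class approach each other. These results do not show that different classes separate or that the loss becomes small. The paper also asks about the sample size $N\ln(N)$, standard initializations, and large embedding dimensions.

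There is a real obstacle. The target is a tensor block model [23], and noisy parity is a special case. With balanced classes and equally frequent tokens, efficient algorithms are believed to need about $N^{I/2}$ samples [3, 8, 13]. For matrices, suitably regularized completion has no spurious local minima [11]. For third-order tensors, the guarantees for gradient methods in [5, 25] use a spectral initialization and about $N^{3/2}$ samples. The landscape of Tucker decomposition was studied in [10] for fully observed tensors, where saddles of high order have to be escaped. Nearly linear sample sizes are attained in [27] by a specialized estimator, given weight vectors that correlate with the latent factors. Work on embeddings has described global minimizers [14], training of first-order transition models [6], and dynamics under small initialization [26].

We show that this obstacle requires an algebraic coincidence among the class frequencies. Without the coincidence, every approximate second-order stationary point solves the problem. It is known that perturbing an input distribution can make learning easier [7, 12], and that power laws help in certain compositional tasks [24]. Here we obtain a global statement about joint training on one fixed, sparse dataset, for every table.

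Our contributions are the following.

- We introduce a condition number that measures whether a table can be built up from the constant function, one slot at a time. For every table it is finite at almost all class frequencies. Under Zipf's law it is at most polylogarithmic.
- When the condition number is finite, we prove that every approximate second-order stationary point predicts every context and recovers the class of every token. For bounded condition number the sample size has optimal order in $N$. It does not depend on the embedding dimension.
- We deduce that gradient flow learns from almost every initialization, and that the learned embeddings satisfy the same affine relations as the slices of the table.

**Notation.** We put $[N]=\{1,\dots,N\}$ and write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors. For a vector $x$ we put $\tilde x=(1,x)$. The subscript $-i$ refers to all slots except slot $i$. Further conventions are collected in Appendix A.

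## 2 Setting and Motivation

There are $I\ge2$ slots, each with vocabulary $[N]$. The hidden partitions are maps $\Pi_i:[N]\to[K]$ with $K\geq 2$. For a context $\boldsymbol n\in[N]^I$ we write $\Pi(\boldsymbol n)=(\Pi_1(n_1),\dots,\Pi_I(n_I))$. The target is $f=g\circ\Pi$, where the *table* $g:[K]^I\to[-1,1]$ is unknown. We regard $I$ and $K$ as fixed.

Fixing $k_i=k$ in the table gives the *slice* $g_{i,k}$. Fixing all arguments except $k_i$ gives a *fiber* in slot $i$, which is a function on $[K]$.

Tokens in slot $i$ have frequencies $p_i(n)\ge p_{\min}>0$. We observe $S$ independent samples $(\boldsymbol n^s,y^s)$ with

$$\boldsymbol n^s\sim p_1\otimes\dots\otimes p_I,\qquad y^s\in[-1,1],\qquad \mathbb E[y^s\mid \boldsymbol n^s]=f(\boldsymbol n^s).$$

The model of [4] has uniform frequencies and noiseless labels. The *class frequencies* are

$$q_i(k)=\sum_{n:\,\Pi_i(n)=k}p_i(n).$$

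To see why they matter, let the classes be $\pm1$ and let $g(\boldsymbol k)=k_1\cdots k_I$ be parity. The mean label of a token of class $k$ in slot $i$ is $k\prod_{j\ne i}(q_j(1)-q_j(-1))$. For balanced classes this vanishes, and no slot can make progress alone. If every slot is slightly unbalanced, each slot has a signal of its own.

For $K>2$, one such signal does not in general span the features that the model needs. Further features must be obtained from those already learned. The next section shows that this process generically reaches the whole table.

## 3 Algebraic and Information-Theoretic Analysis

Given functions $\varphi_j:[K]\to\mathbb R$ for $j\ne i$, their *contraction* into slot $i$ is the function

$$k\longmapsto\sum_{\boldsymbol k:\,k_i=k}g(\boldsymbol k)\prod_{j\ne i}q_j(k_j)\varphi_j(k_j).\tag{1}$$

**Definition 1.** The constant function $1$ is *reachable* at depth $0$ in every slot. A contraction of reachable functions of depth at most $d$ is reachable at depth at most $d+1$. The *condition number* $\kappa(g,q)$ is the least $\kappa\ge1$ with the following property: every fiber is a linear combination of reachable functions in its slot, of depth at most $IK$, with coefficients of $\ell^1$ norm at most $\kappa$. If there is no such number, $\kappa(g,q)=\infty$.

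This is a tensor Krylov recursion in the sense of [20], and it resembles the staircase property of [1]. It always starts from the constant function, and the table may be adversarial. Only the weights $q$ vary in the following result.

**Theorem 1.** *For every table $g$ there is a polynomial $P$, of degree bounded in terms of $I$ and $K$, that does not vanish identically on the product of the $I$ probability simplices and satisfies*

$$\kappa(g,q)\le 1/|P(q)|$$

*for all positive class frequencies $q$.*

Random partitions avoid the zero set of $P$ in three natural situations.

**Theorem 2.** *Let the classes $\Pi_i(n)$ be independent, and consider one of the following cases.*

*(a) The table is arbitrary, tokens are equally frequent, and $\Pi_i(n)$ has law $\pi_i$, where $(\pi_1,\dots,\pi_I)$ lies outside a null set depending on $g$.*

*(b) The table lies outside a null set, tokens are equally frequent, and $\Pi_i(n)$ is uniform.*

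*(c) The table is arbitrary, $\Pi_i(n)$ is uniform, and $p_i(n)=n^{-\alpha}/H$, where $\alpha>1/2$ and $H=\sum_{n\le N}n^{-\alpha}$.*

*Put $H=1$ in cases (a) and (b). There is $b=b(I,K)$, and for every $\eta>0$ there is $c>0$, such that for all large $N$, with probability at least $1-\eta$,*

$$\min_{i,k}q_i(k)\ge c\qquad\text{and}\qquad\kappa(g,q)\le H^b/c.$$

Both proofs are in Appendix B. In case (c), $H$ is bounded for $\alpha>1$ and has order $\ln(N)$ for $\alpha=1$.

In all three cases, recovering the partition requires order $\ln(N)/p_{\min}$ samples. Indeed, half of the tokens have frequency $O(p_{\min})$. If $S\le c\ln(N)/p_{\min}$ with $c$ small, the expected number of unseen tokens in slot 1 is at least $\sqrt N/2$. Their indicators are negatively correlated, so the number of unseen tokens tends to infinity in probability. The data carry no information about their classes.

## 4 Analysis of Gradient Descent Dynamics

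**Setting.** Every token has an embedding $v(i,n)\in\mathbb R^D$. The embeddings pass through a normalization layer and then through the general slot-wise linear head of [4]:

$$u(i,n)=\frac{v(i,n)}{\sqrt{1+|v(i,n)|^2}},\qquad \hat f(\boldsymbol n)=\big\langle T,\ \tilde u(1,n_1)\otimes\dots\otimes\tilde u(I,n_I)\big\rangle .$$

Here $T\in(\mathbb R^{D+1})^{\otimes I}$. All parameters $\theta=(T,v)$ are trained on

$$\mathcal R(\theta)=\frac1{2S}\sum_{s=1}^S\Big[(\hat f(\boldsymbol n^s)-y^s)^2+\lambda\sum_{i=1}^I|v(i,n_i^s)|^2\Big]+\frac\lambda2|T|^2.\tag{2}$$

Gradient flow is the equation $\dot\theta=-\Lambda\nabla\mathcal R(\theta)$, where $\Lambda$ is any fixed positive diagonal matrix of learning rates. We call $\theta$ *$\xi$-stationary* if $|\nabla\mathcal R(\theta)|\le\xi$ and $\nabla^2\mathcal R(\theta)\succeq-\xi\,\mathrm{Id}$. Every local minimum is $0$-stationary.

**Assumptions.** The first assumption is necessary for the partition to be identifiable.

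**Assumption 1.** *In each slot, the slices $g_{i,1},\dots,g_{i,K}$ are distinct.*

**Assumption 2.** *All class frequencies are at least $q_0>0$, and $\kappa=\kappa(g,q)$ is finite.*

**Results.** Our main result describes all approximately stationary points.

**Theorem 3.** *There are $A=A(I,K)$ and constants $c,C>0$, depending only on $g$ and $q_0$, with the following property. Suppose that Assumptions 1 and 2 hold, that $D>K$, $0<\lambda\le c\kappa^{-I}$, $\eta\in(0,1)$, and*

$$S\ge\lambda^{-A}\,\frac{\ln\big(1/(\eta p_{\min})\big)}{p_{\min}}.\tag{3}$$

*Put $\zeta=\sqrt{\kappa^I\lambda}$. With probability at least $1-\eta$, every $(\lambda p_{\min})^A$-stationary point of $\mathcal R$ satisfies the following.*

*(i) (Prediction.) For every $\boldsymbol n\in[N]^I$ we have $|\hat f(\boldsymbol n)-f(\boldsymbol n)|\le C\zeta$.*

*(ii) (Recovery.) For every slot $i$ and all tokens $n,n'$,*

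$$|v(i,n)-v(i,n')|\le\lambda\ \text{ if }\Pi_i(n)=\Pi_i(n'),\qquad |v(i,n)-v(i,n')|\ge 1/C\ \text{ otherwise.}$$

*(iii) (Analogies.) Let $\mu:[N]\to\mathbb R$ satisfy $\sum_n\mu(n)=0$ and $\sum_n|\mu(n)|\le1$. Put $x=\sum_n\mu(n)u(i,n)$ and $\gamma=\|\sum_n\mu(n)g_{i,\Pi_i(n)}\|_\infty$. Then*

$$\gamma\le C(|x|+\zeta),\qquad |x|\le C(\gamma+\zeta)^{1/(2I)}.$$

We may take $c<1/C$, so that thresholding distances recovers the partition exactly. Part (iii) says that, up to errors that vanish with $\lambda$, four normalized embeddings form a parallelogram exactly when their four slices do.

**Theorem 4.** *On the event of Theorem 3, gradient flow from Lebesgue almost every initial point converges to a point satisfying (i)–(iii).*

In particular, a Gaussian initialization of any scale succeeds almost surely. Combining this with Theorem 2 gives the following sample sizes.

**Corollary 1.** *Fix an accuracy and a failure probability, and let Assumption 1 hold. For large $N$, suitable $\lambda$ and every $D>K$, gradient flow recovers the partition exactly and predicts every context to that accuracy from the number of samples below.*

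| Case of Theorem 2 | Tables | Sufficient | Necessary for any method |
|---|---|---|---|
| (a) | all | $O(N\ln N)$ | $\Omega(N\ln N)$ |
| (b) | almost all | $O(N\ln N)$ | $\Omega(N\ln N)$ |
| (c), $\alpha=1$ | all | $N(\ln N)^{O(1)}$ | $\Omega(N\ln^2N)$ |
| (c), $\alpha>1$ | all | $O(N^\alpha\ln N)$ | $\Omega(N^\alpha\ln N)$ |

To obtain this, take $\lambda$ to be a small constant times $H^{-bI}$ in (3). Case (b) is the random model of [4].

*Remark 1.* The points in Theorem 3 can be found in polynomially many steps. Within unit distance of the sublevel set $\{\mathcal R\le R_0\}$, the second and third derivatives of $\mathcal R$ are bounded by some $M\geq 1$ that is polynomial in $R_0/\lambda$. At a point that is not $\xi$-stationary, take a step of length $\xi/M$ along the negative gradient or along a non-ascending direction of negative curvature. One of these lowers $\mathcal R$ by at least $\xi^3/(3M^2)$. We do not claim a time bound for the unperturbed flow.

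Some condition on the class frequencies is needed.

**Example 1.** Let $g$ be parity, with equally frequent tokens and a uniformly random partition. Fix a small $\lambda$, and let $N\to\infty$ and $S/N\to\infty$. With probability tending to one, gradient flow from every sufficiently small initialization satisfies $\max|\hat f|\le2^{I/2}\lambda$ at all times (Appendix F). By Corollary 1, the same table is learned when the tokens follow Zipf's law.

**Proof idea and overview.** We first show that a stationary point uses at most $K$ embedding directions in each slot, however large $D$ is (Appendix D). A resampling argument then shows that every embedding is close to its class mean (Appendix E). Since $D>K$, each slot has an unused direction. Nonnegative curvature in this direction forces the residual to be almost orthogonal to every product of an arbitrary function in that slot with learned features in the other slots. So the learned features are almost closed under (1). They contain the constants, hence all reachable functions, and hence the fibers of the table (Appendix F).

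The use of an unused direction comes from the analysis of low-rank factorizations [28]. The resampling argument adapts the leave-one-out method [17] so that it applies to all stationary points at once.

**Discussion of assumptions.** The loss (2) differs from that of [4] in three respects.

- The head is trained, since the table is unknown.
- Embeddings are normalized before they enter the head. This takes the place of an a priori bound on the trajectory.
- Weight decay is charged each time a token occurs, as in [19]. For equally frequent tokens this is ordinary weight decay, up to fluctuations in the counts.

The assumption that the slots are independent is used throughout. We have not optimized $A$ or the constants.

## 5 Conclusion

For generic class frequencies, gradient flow on embeddings and a slot-wise linear head learns both the partition and the table from an optimal order of samples. It needs no special initialization and no upper bound on the embedding dimension. The exceptional class frequencies lie on an algebraic hypersurface, and Zipf's law keeps a random partition away from it. Natural next questions are the convergence time of the unperturbed flow, the dependence on $I$ and $K$, and the extension to dependent slots and the cross-entropy loss.

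# Supplementary Material

Appendix A fixes notation, and Appendix B proves the results of Section 3. Appendix C contains the concentration bounds. Appendices D and E analyze the first-order conditions. Appendix F adds the second-order condition and proves the results of Section 4.

## A Overview of Notation

**Averages.** We write $\hat{\mathbb E}$ for the average over the dataset, $\hat{\mathbb E}_{i,n}$ for the average over samples with $n_i=n$, and $\hat p_i$ for the empirical frequencies. The symbol $\mathbb E$ denotes expectation over a fresh sample with all parameters held fixed. Inside an average, $u_i$ means $u(i,n_i)$, and likewise for other functions of a token. We put $\tilde u_{-i}=\bigotimes_{j\ne i}\tilde u_j$ and $r=\hat f-y$.

For a function on the tokens of slot $i$, $\|\cdot\|$ is the $L^2(p_i)$ norm. For a function on all tokens, $\|x\|^2=\sum_{i,n}p_i(n)|x(i,n)|^2$.

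**Class means.** We put

$$w(i,k)=\frac1{q_i(k)}\sum_{n:\,\Pi_i(n)=k}p_i(n)u(i,n),\qquad\delta(i,n)=u(i,n)-w(i,\Pi_i(n)),$$

and $\delta_{\max}=\max_{i,n}|\delta(i,n)|$. The fitted table is $\hat g(\boldsymbol k)=\langle T,\bigotimes_i\tilde w(i,k_i)\rangle$.

**Unfoldings.** The matrix $T_i$ is $T$ with rows indexed by slot $i$. Deleting the row of the constant coordinate gives $T_i^+$.

**Constants.** We assume $\lambda\le1/2$. The letter $L$ denotes quantities bounded by $\lambda^{-B}$, where $B$ depends only on $I$ and $K$ and may change from line to line. We put $\xi=(\lambda p_{\min})^A$. A term is *negligible*, written $\mathrm{negl}$, if its norm is at most $(\lambda p_{\min})^{-B}\xi$ for such a $B$. Note that $N\le1/p_{\min}$.

We first choose $\varepsilon=\lambda^{A_1}$ so small that each of the finitely many expressions $L\varepsilon^{1/4}$ below is at most $\lambda^2/4$. We then choose $A$ large. In particular, every negligible term is at most $\varepsilon p_{\min}$. None of the exponents $B$ depends on $A_1$ or $A$.

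## B Proofs for the Algebraic Results

In this appendix we allow arbitrary real tables and arbitrary positive weights $q$. Call a system of subspaces $U_1,\dots,U_I\subset\mathbb R^K$ *closed* if each contains $1$ and (1) maps $\prod_{j\ne i}U_j$ into $U_i$ for every $i$.

The spans of the reachable functions of depth at most $d$ increase with $d$. By multilinearity they remain constant once a step changes none of them. At depth $IK$ they therefore form the smallest closed system, which we denote by $(U_i)$.

**Lemma 1.** *For every $g$ and almost every $q\in(0,\infty)^{IK}$, each $U_i$ contains all fibers in slot $i$.*

*Proof.* The property is a rank condition on matrices with polynomial entries, so it defines a Borel set. Regard $g$ as the multilinear form $g(x_1,\dots,x_I)=\sum_{\boldsymbol k}g(\boldsymbol k)\prod_jx_j(k_j)$. Put

$$W_i=\{q_i\varphi:\varphi\in U_i\},\qquad Z_i=\Big\{z:\sum_kz(k)\varphi(k)=0\text{ for all }\varphi\in U_i\Big\}.$$

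These are orthogonal complements for the inner product $\sum_kx(k)x'(k)/q_i(k)$. Closedness says that $g$ vanishes when one argument lies in $Z_i$ and all others lie in the spaces $W_j$. We must show that $g$ vanishes whenever one argument lies in $Z_i$. By multilinearity it suffices to prove:

$$g\text{ vanishes whenever two arguments lie in }Z_i\text{ and }Z_j,\quad i\ne j.\tag{4}$$

We use induction on $I$.

*The case $I=2$.* Suppose that (4) fails. Maximize $g(x,z)$ over $x\in Z_1$ and $z\in Z_2$ of unit length in the above inner products, and let $\sigma>0$ be the maximum. The functional

$$x'\mapsto g(x',z)-\sigma\sum_kx'(k)x(k)/q_1(k)$$

vanishes on $Z_1$ by maximality, and on $W_1$ by closedness and orthogonality. The same holds with the slots exchanged. Viewing $g$ as a matrix, we obtain

$$q_1(k)\,(gz)(k)=\sigma x(k),\qquad q_2(k)\,(g^\top x)(k)=\sigma z(k)\qquad(k\in[K]).$$

Let $X$ and $Y$ be the supports of $x$ and $z$. These equations express the $|X|+|Y|$ numbers $q_1|_X$ and $q_2|_Y$ as rational functions of $(\sigma,x,z)$ with nonzero denominators.

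The functions are unchanged when $x$ and $z$ are multiplied by a common scalar, so we may fix one coordinate of $z$ to be $1$. Moreover $\sum_kx(k)=0$, because $1\in U_1$. Only $1+(|X|-1)+(|Y|-1)$ parameters remain, so their image is a null set. A union over the finitely many pairs $(X,Y)$ proves this case.

*The case $I\ge3$.* Fix distinct slots $i,j,l$. For $x\in\mathbb R^K$, let $g^x$ be the form in $I-1$ arguments obtained by inserting $x$ in slot $l$. Since $1\in U_l$, the system $(U_m)_{m\ne l}$ is closed for $g^{q_l}$. It therefore contains the smallest closed system of $g^{q_l}$. By induction and Fubini's theorem, for almost every $q$ the form $g^{q_l}$ vanishes whenever one argument lies in $Z_i$ or in $Z_j$.

Let $M(x)$ be the unfolding of $g^x$ with rows indexed by slot $i$. It is linear in $x$, so for almost every $q_l$ the matrix $M(q_l)$ has the largest rank among all $M(x)$. Take $z\in Z_i$ and a product vector $t$ whose factor in slot $j$ lies in $Z_j$. We have just shown that $z^\top M(q_l)=0$ and $M(q_l)t=0$.

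We now use the classical argument for matrix spaces of bounded rank [9]. Choose matrices $E_1,E_2$ such that $E_1^\top M(q_l)E_2$ is the identity of size $\operatorname{rank}M(q_l)$. For any $x$,

$$\det\Big([E_1,z]^\top M(q_l+\tau x)\,[E_2,t]\Big)=\tau\,z^\top M(x)t+O(\tau^2).$$

The left side vanishes by maximality of the rank. Hence $z^\top M(x)t=0$ for all $x$, which is (4). $\square$

*Proof of Theorem 1.* Rescaling a vector $q_i$ does not change the closed systems. So Lemma 1 also holds almost everywhere on the product of simplices.

Form the matrix whose columns are the reachable functions of depth at most $IK$ in slot $i$. Its entries are polynomials in $q$ of bounded degree. Let $P_i$ be a minor of maximal size that does not vanish identically on the product of simplices, and let $\varphi_1,\dots,\varphi_d$ be the corresponding columns. They span $U_i$ wherever $P_i\ne0$.

By Lemma 1 and Cramer's rule, each fiber $\varphi$ satisfies

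$$P_i(q)\,\varphi=\sum_{m=1}^dc_m(q)\,\varphi_m(q)$$

for almost every $q$, with polynomials $c_m$. By continuity this holds on the whole product of simplices, where all these polynomials are bounded. A sufficiently small multiple of $\prod_iP_i$ is the required polynomial. $\square$

*Proof of Theorem 2.* (a) We have $q\to\pi$ in probability. It suffices that $\pi$ has positive entries and $P(\pi)\ne0$.

(b) Take $q$ uniform, and consider the table with $g(k,\dots,k)=k/K$ and all other entries zero. Contracting $\varphi$ in one slot and $1$ in the others gives $K^{-I}k\varphi(k)$. Hence nonzero multiples of $1,k,\dots,k^{K-1}$ are reachable in every slot, and they are linearly independent. The determinant of the corresponding $K$ reachable functions is therefore a nonzero polynomial in $g$. For almost every $g$, these determinants are bounded away from zero near the uniform $q$. So $\kappa$ is bounded there, and the law of large numbers applies.

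(c) Write $q_i=\mathbf 1/K+X_i^N/H$, where

$$X_i^N=\sum_{n\le N}n^{-\alpha}\big(e_{\Pi_i(n)}-\mathbf 1/K\big).$$

Since $\alpha>1/2$, this converges almost surely to a limit $X_i$ in the hyperplane of vectors with sum zero. On that hyperplane, $e_{\Pi_i(n)}-\mathbf 1/K$ has nondegenerate covariance. Its characteristic function therefore has modulus at most $e^{-c|t|^2}$ for $|t|\le c$. Keeping only the factors with $n^{-\alpha}|t|\le c$ shows that the characteristic function of $X_i$ has modulus at most $e^{-c'|t|^{1/\alpha}}$ for large $|t|$. Hence $X=(X_1,\dots,X_I)$ has a density.

If $\alpha>1$, then $q$ converges to a random point with a density on the product of simplices. Almost surely this point has positive entries and is not a zero of $P$.

If $\alpha\le1$, then $H\to\infty$ and $q$ tends to the uniform frequencies. Let $P_0$ be the lowest nonzero homogeneous part of $x\mapsto P(\mathbf 1/K+x)$ on the product of hyperplanes, and let $b_0\le\deg P$ be its degree. Then $H^{b_0}P(q)\to P_0(X)\ne0$ almost surely.

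In both cases Theorem 1 gives the claim. $\square$

## C Concentration of Dataset Statistics

Call the dataset *regular* if the following bounds hold for $\omega\in\{1,y\}$, all $\boldsymbol k\in[K]^I$, all $i\ne j$ and all $n\in[N]$:

$$\Big|(\hat{\mathbb E}-\mathbb E)\Big[\omega\prod_l\varphi_l(n_l)\Big]\Big|\le\varepsilon\quad\text{for all }\varphi_l:[N]\to[-1,1],\tag{5}$$

$$\big|(\hat{\mathbb E}-\mathbb E)[\omega\,\mathbf 1_{\Pi(\boldsymbol n)=\boldsymbol k}\,\mathbf 1_{n_i=n}]\big|\le\varepsilon p_i(n),\tag{6}$$

$$\big|(\hat{\mathbb E}-\mathbb E)[\omega\,\mathbf 1_{\Pi(\boldsymbol n)=\boldsymbol k}\,\varphi(n_i)\varphi'(n_j)]\big|\le\varepsilon\|\varphi\|\|\varphi'\|\quad\text{for all }\varphi,\varphi'.\tag{7}$$

Summing (6) over $\boldsymbol k$ gives $p_i/2\le\hat p_i\le2p_i$.

**Lemma 2.** *If $\varepsilon^2Sp_{\min}\ge4I$, the dataset fails to be regular with probability at most $CN\exp(-c\varepsilon^2Sp_{\min})$, where $c$ and $C$ depend only on $I$ and $K$.*

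*Proof.* By multilinearity it suffices to check (5) for the $2^{IN}$ choices of sign functions. By Hoeffding's inequality each choice fails with probability at most $2e^{-S\varepsilon^2/2}$, and $S\varepsilon^2\ge4IN$. The bound (6) follows from Bernstein's inequality, since the variance of one summand is at most $p_i(n)$.

For (7) we use the matrix Bernstein inequality [22]. Let $Y_s$ be independent centered $N\times N$ matrices of operator norm at most $R$, and suppose that $\sum_s\mathbb EY_sY_s^\top$ and $\sum_s\mathbb EY_s^\top Y_s$ have operator norm at most $\sigma^2$. Then

$$\mathbb P\Big(\Big\|\sum_sY_s\Big\|_{\rm op}\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\sigma^2+2Rt/3}\Big).$$

Apply this to the centered versions of

$$\frac{\omega\,\mathbf 1_{\Pi(\boldsymbol n)=\boldsymbol k}}{S\sqrt{p_i(n_i)p_j(n_j)}}\;e_{n_i}e_{n_j}^\top .$$

We may take $R=2/(Sp_{\min})$ and $\sigma^2=N/S\le1/(Sp_{\min})$. $\square$

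Let $\|F\|_*$ be the gauge of the convex hull of the products $\prod_l\varphi_l(n_l)$ in (5). It satisfies $\|FF'\|_*\le\|F\|_*\|F'\|_*$, and (5) gives

$$|(\hat{\mathbb E}-\mathbb E)[\omega F]|\le\varepsilon\|F\|_*.\tag{8}$$

The next lemma makes our bounds independent of $D$. It uses Gaussian rounding, as in proofs of Grothendieck's inequality [2].

**Lemma 3.** *Let $t$ be a tensor of order $m\le I$, and let $x_l(n)$ be vectors with $|x_l(n)|\le\sqrt2$. Then $F(\boldsymbol n)=\langle t,x_1(n_1)\otimes\dots\otimes x_m(n_m)\rangle$ satisfies $\|F\|_*\le\pi^{m/2}|t|$.*

*Proof.* A standard Gaussian vector $G$ satisfies $x=\sqrt{\pi/2}\,|x|\,\mathbb E[G\operatorname{sign}\langle G,x\rangle]$. With independent copies $G_l$,

$$F(\boldsymbol n)=(\pi/2)^{m/2}\,\mathbb E_G\Big[\langle t,G_1\otimes\dots\otimes G_m\rangle\prod_l|x_l(n_l)|\operatorname{sign}\langle G_l,x_l(n_l)\rangle\Big].$$

Finally, $\mathbb E_G|\langle t,G_1\otimes\dots\otimes G_m\rangle|\le|t|$. $\square$

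**Lemma 4.** *Let the dataset be regular, and attach to the samples arbitrary weights $\chi\in[0,1]$ with $\hat{\mathbb E}\chi\le\beta$. For $i\ne j$ and $\varphi,\varphi'\ge0$,*

$$\hat{\mathbb E}[\chi\,\varphi(n_i)\varphi'(n_j)]\le(4\beta^{1/4}+K^I\varepsilon)\|\varphi\|\|\varphi'\|.$$

*Proof.* Let $\mathcal B=\{n:\hat{\mathbb E}_{i,n}\chi>\sqrt\beta\}$, so that $p_i(\mathcal B)\le2\sqrt\beta$. On samples with $n_i\in\mathcal B$, use $\chi\le1$ and apply (7) to $\varphi\mathbf 1_{\mathcal B}$. They contribute at most $(\sqrt{p_i(\mathcal B)}+K^I\varepsilon)\|\varphi\|\|\varphi'\|$. By Cauchy–Schwarz the other samples contribute at most

$$\big(\hat{\mathbb E}[\chi\mathbf 1_{n_i\notin\mathcal B}\,\varphi^2]\big)^{1/2}\big(\hat{\mathbb E}\varphi'^2\big)^{1/2}\le2\beta^{1/4}\|\varphi\|\|\varphi'\|.\qquad\square$$

## D Stationary Points Have Low Rank

In this appendix the dataset is regular and $\theta$ is $\xi$-stationary.

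**A priori bounds.** Pairing $\nabla_T\mathcal R$ with $T$ gives $\hat{\mathbb E}\hat f^2-\hat{\mathbb E}[y\hat f]+\lambda|T|^2\le\xi|T|$. Hence

$$\hat{\mathbb E}\hat f^2+\lambda|T|^2\le2.\tag{9}$$

It follows that $|r|\le L$ on every sample. The vectors

$$m(i,n)=\hat{\mathbb E}_{i,n}[r\,\tilde u_{-i}]$$

therefore have norm at most $L$. The gradient with respect to $v(i,n)$ is $\hat p_i(n)(J^\top T_i^+m(i,n)+\lambda v(i,n))$, where the Jacobian $J=\partial u/\partial v$ has operator norm at most one. So $|v(i,n)|\le L_0$ for a fixed quantity $L_0$ of type $L$.

Call parameters *admissible* if $|T|^2\le2/\lambda$ and $|v(i,n)|\le L_0$ for all tokens.

**Change of coordinates.** From now on we use $(T,u)$ as coordinates. We have $|v|^2=|u|^2/(1-|u|^2)=\sum_{l\ge1}|u|^{2l}$. The gradient of $|v|^2/2$ with respect to $u$ is

$$h(u)=a\,u,\qquad a=(1-|u|^2)^{-2}\ge1.$$

Convexity of the terms of the series gives $\langle h(u)-h(u'),u-u'\rangle\ge|u-u'|^2$.

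The admissible set is a product of balls. On it, the first three derivatives of $u\mapsto v$ and of $\mathcal R$ have operator norm at most $L$, independently of $D$. By the chain rule, $\theta$ is $\mathrm{negl}$-stationary in the new coordinates. The first-order conditions read

$$\lambda T_i=-\sum_n\hat p_i(n)\,\tilde u(i,n)\,m(i,n)^\top+\mathrm{negl},\tag{10}$$

$$\lambda\,a(i,n)\,u(i,n)=-T_i^+m(i,n)+\mathrm{negl}.\tag{11}$$

We also use the rescaled gradient

$$\Gamma(i,n)=\frac1{p_i(n)}\hat{\mathbb E}\big[\mathbf 1_{n_i=n}\,(F_i+\lambda h(u_i))\big],\qquad F_i(T,u_1,\dots,u_I,y)=r\,T_i^+\tilde u_{-i}.$$

It is negligible at $\theta$. As a function of $u_i$, $F_i$ is the gradient of a convex quadratic. Consequently, any average $\Phi$ of maps $u_i\mapsto F_i+\lambda h(u_i)$ satisfies

$$\lambda|x-x'|\le|\Phi(x)-\Phi(x')|.\tag{12}$$

**Lemma 5.** *Every admissible point with negligible gradient satisfies $\sum_np_i(n)|\delta(i,n)|\le L\varepsilon$ for all $i$.*

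*Proof.* Replacing $\hat{\mathbb E}$ by $\mathbb E$ in $\Gamma(i,n)$ gives $\Phi_{k}(u(i,n))$, where the map $\Phi_k$ depends on $n$ only through $k=\Pi_i(n)$. For suitable unit vectors $z(n)$,

$$\sum_np_i(n)\big|\Gamma(i,n)-\Phi_{\Pi_i(n)}(u(i,n))\big|=(\hat{\mathbb E}-\mathbb E)\big[(\hat f-y)\langle z(n_i),T_i^+\tilde u_{-i}\rangle+\lambda\langle z(n_i),h(u_i)\rangle\big].$$

By Lemma 3 and (8), this is at most $L\varepsilon$. Hence $\sum_np_i(n)|\Phi_{\Pi_i(n)}(u(i,n))|\le L\varepsilon$. Apply (12) to pairs of tokens of the same class and average over the pairs. $\square$

**Lemma 6.** *Within negligible distance of $\theta$ there is an admissible, $\mathrm{negl}$-stationary point with*

$$u(i,n)\in V_i\quad\text{for all }i,n,\qquad T\in\bigotimes_i(\mathbb R\oplus V_i),$$

*where $V_i\subset\mathbb R^D$ has dimension at most $K$.*

*Proof.* Fix $i$ and put $Q=\sum_n\hat p_i(n)\,m(i,n)m(i,n)^\top/a(i,n)$. Equations (11) and (10) give

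$$T_i^+Q=\lambda^2T_i^++\mathrm{negl}.\tag{13}$$

We claim that $Q$ has at most $K$ eigenvalues in $[\lambda^2/2,\infty)$. For $k\in[K]$ put

$$\bar m_k=\mathbb E\Big[\big(\tilde w(i,k)^\top T_i\tilde u_{-i}-g_{i,k}(\Pi(\boldsymbol n)_{-i})\big)\,\tilde u_{-i}\Big].$$

If the claim fails, there is a unit vector $t$ orthogonal to all $\bar m_k$ with $t^\top Qt\ge\lambda^2/2$. Orthogonality implies $|\mathbb E[r\langle t,\tilde u_{-i}\rangle\mid n_i=n]|\le L|\delta(i,n)|$. Let $s(n)$ be the sign of $\langle t,m(i,n)\rangle$. By (8) and Lemmas 3 and 5,

$$\frac{\lambda^2}2\le L\sum_n\hat p_i(n)|\langle t,m(i,n)\rangle|=L\,\hat{\mathbb E}\big[s(n_i)\,r\,\langle t,\tilde u_{-i}\rangle\big]\le L\varepsilon.$$

This contradicts the choice of $\varepsilon$.

Let $E$ be the spectral projection of $Q$ for $[\lambda^2/2,\infty)$. By (13), $T_i^+(\mathrm{Id}-E)$ is negligible. Let $V_i$ be the column space of $T_i^+E$. By (11), each $u(i,n)$ is within negligible distance of $V_i$.

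Project all embeddings onto the spaces $V_i$, and project $T$ onto $\bigotimes_i(\mathbb R\oplus V_i)$. The total displacement is negligible, and admissibility is preserved. The derivative bounds show that the new point is $\mathrm{negl}$-stationary. $\square$

A negligible displacement changes $v$ and $\hat f$ negligibly. It is therefore enough to analyze the point given by Lemma 6. The loss is invariant under rotating the embeddings of one slot together with the corresponding index of $T$. So we may assume that only the first $K$ embedding coordinates are used.

## E Bounds for Every Token

Let $\Theta$ be the set of admissible parameters in embedding dimension $K$ that satisfy the bound of Lemma 5. This set does not depend on the dataset. The *summary* of $\theta\in\Theta$ is $\mathfrak s(\theta)=(T,w)$. It lies in a ball of radius $L$ in dimension $d=(K+1)^I+IK^2$.

We first show that the summary and the gradient determine all embeddings.

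**Lemma 7.** *For a regular dataset and all $\theta,\theta'\in\Theta$,*

$$\|u-u'\|\le L\big(\|\Gamma(\theta)-\Gamma(\theta')\|+|\mathfrak s(\theta)-\mathfrak s(\theta')|\big).$$

*Proof.* Put $\Delta=u-u'$ and $\varsigma=|\mathfrak s(\theta)-\mathfrak s(\theta')|$. Then

$$\sum_{i,n}p_i(n)\langle\Delta,\Gamma(\theta)-\Gamma(\theta')\rangle(i,n)=\sum_i\hat{\mathbb E}\big\langle\Delta_i,\ F_i(\theta)-F_i(\theta')+\lambda(h(u_i)-h(u_i'))\big\rangle.\tag{14}$$

The terms containing $h$ contribute at least $\lambda\|\Delta\|^2/2$.

In $F_i(\theta)-F_i(\theta')$, first change only $u_i$ to $u_i'$. By convexity this part contributes a nonnegative amount. To treat the other arguments, put

$$\chi=\frac1{4I}\sum_l(|\delta_l|+|\delta_l'|)\in[0,1],\qquad\text{so that}\qquad\hat{\mathbb E}\chi\le L\varepsilon.$$

Let $J_{ij}(\boldsymbol k,y)$ be the derivative of $F_i$ in $u_j$, evaluated at $T$ and the class means $w(l,k_l)$. The first and second derivatives of $F_i$ are bounded by $L$. Hence the remaining part of $F_i(\theta)-F_i(\theta')$ equals

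$$\sum_{j\ne i}J_{ij}(\Pi(\boldsymbol n),y)\,\Delta_j$$

up to an error of norm at most $L(\chi\sum_{j\ne i}|\Delta_j|+\varsigma)$. By Lemma 4, this error contributes at most $L\varepsilon^{1/4}\|\Delta\|^2+L\varsigma\|\Delta\|$ in absolute value to (14).

The matrix $J_{ij}$ is affine in $y$. By (7), applied to each pair of coordinates, $\hat{\mathbb E}\langle\Delta_i,J_{ij}\Delta_j\rangle$ is within $L\varepsilon\|\Delta\|^2$ of

$$\mathbb E\langle\Delta_i,J_{ij}\Delta_j\rangle=\sum_{\boldsymbol k}\prod_lq_l(k_l)\,\big\langle(w-w')(i,k_i),\ J_{ij}(\boldsymbol k,g(\boldsymbol k))\,(w-w')(j,k_j)\big\rangle.$$

This has absolute value at most $L\varsigma\|\Delta\|$. Altogether,

$$\tfrac\lambda2\|\Delta\|^2\le\|\Delta\|\,\|\Gamma(\theta)-\Gamma(\theta')\|+L\varepsilon^{1/4}\|\Delta\|^2+L\varsigma\|\Delta\|.$$

Since $L\varepsilon^{1/4}\le\lambda/4$, the claim follows. $\square$

**Lemma 8.** *Under (3), with probability at least $1-\eta$ the dataset is regular and every $\theta\in\Theta$ with negligible $\Gamma(\theta)$ satisfies $\delta_{\max}\le L\varepsilon^{1/4}$.*

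*Proof.* We first show that, for all such $\theta$,

$$\hat{\mathbb E}_{i,n}|\delta_j|\le L\varepsilon^{1/4}\qquad\text{for all }n\text{ and all }j\ne i.\tag{15}$$

Fix $(i,n)$ and put $p=p_i(n)$. If $p\ge\sqrt\varepsilon$, the left side is at most $\hat{\mathbb E}|\delta_j|/\hat p_i(n)\le L\sqrt\varepsilon$. So suppose $p<\sqrt\varepsilon$.

*Resampling.* Obtain a second dataset $\mathcal D'$ by redrawing every sample with $n_i=n$ from the conditional law given $n_i=n$. Then $\mathcal D'$ has the same law as the original dataset $\mathcal D$. Given $\mathcal D'$, the discarded samples are independent and have that conditional law.

Write $\Gamma'$ for the rescaled gradient on $\mathcal D'$, and suppose that both datasets are regular. In slot $i$, the fields $\Gamma$ and $\Gamma'$ differ only at $n$, and there by at most $L$. At a token $(j,n')$ with $j\ne i$, they differ by at most $L\,b(n')/p_j(n')$. Here $b(n')$ is the fraction of samples containing both $(i,n)$ and $(j,n')$, added over the two datasets. We have $b(n')\le4p_j(n')$ and $\sum_{n'}b(n')\le4p$. Therefore $\|\Gamma-\Gamma'\|\le L\sqrt p$ on $\Theta$. In particular, for a fixed $L_1$ of type $L$, every $\theta$ under consideration satisfies

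$$\|\Gamma'(\theta)\|<L_1\sqrt p.\tag{16}$$

*Representatives.* Cover the range of $\mathfrak s$ by at most $(L/\sqrt p)^d$ cubes of diameter $\sqrt p$. Fix a dense sequence in $\Theta$. For each cube, select the first member of the sequence that satisfies (16) and has its summary in the cube, if there is one. The resulting set $\mathcal N$ depends only on $\mathcal D'$.

Every $\theta\in\Theta$ satisfying (16) has some $\theta'\in\mathcal N$ with $|\mathfrak s(\theta)-\mathfrak s(\theta')|\le2\sqrt p$. Lemma 7, applied to $\mathcal D'$, then gives $\|u-u'\|\le L\sqrt p$.

*Using independence.* At least $Sp/2$ samples were discarded. By Hoeffding's inequality conditional on $\mathcal D'$,

$$\hat{\mathbb E}_{i,n}|\delta_j'|\le\mathbb E|\delta_j'|+\varepsilon\le L\varepsilon\qquad\text{for all }\theta'\in\mathcal N\text{ and }j\ne i,$$

except with probability $I|\mathcal N|\exp(-c\varepsilon^2Sp)$. Next apply (7), for $\mathcal D$, to the indicator of $n$ and to $|u_j-u_j'|$. This gives

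$$\hat{\mathbb E}_{i,n}|u_j-u_j'|\le\frac2p\big(p+K^I\varepsilon\sqrt p\big)\|u-u'\|\le L(\sqrt p+\varepsilon).$$

Since $|\delta_j|\le|\delta_j'|+|u_j-u_j'|+2\sqrt p$ and $p<\sqrt\varepsilon$, we obtain (15).

By Lemma 2 and a union bound over the $IN$ tokens, the total failure probability is at most $(L/p_{\min})^{d+2}\exp(-c\varepsilon^2Sp_{\min})$. For large $A$, (3) makes this at most $\eta$.

*Conclusion.* We have $\hat{\mathbb E}_{i,n}[F_i]+\lambda h(u(i,n))=\mathrm{negl}$. By (15), replacing $u_j$ by $w(j,\Pi_j(n_j))$ for all $j\ne i$ changes the left side by at most $L\varepsilon^{1/4}$. The integrand then depends only on $\Pi(\boldsymbol n)$ and, affinely, on $y$. By (6), replacing $\hat{\mathbb E}_{i,n}$ by the conditional expectation costs at most $L\varepsilon$.

Thus $|\Phi(u(i,n))|\le L\varepsilon^{1/4}$ for a map $\Phi$ that satisfies (12) and is the same for all tokens of the class. Any two normalized embeddings in that class are therefore within $L\varepsilon^{1/4}$ of each other. $\square$

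## F Proofs of the Main Results

*Proof of Theorem 3.* We work on the event of Lemma 8, at the point given by Lemma 6. By Lemma 5 this point belongs to $\Theta$. So $\delta_{\max}\le L\varepsilon^{1/4}$, and every error $L\delta_{\max}$ below is at most $\lambda^2/4$. Constants $C$ now depend only on $g$ and $q_0$.

**Step 1: The second-order condition.** Since $D>K$, there is a unit vector $e\in\mathbb R^D$ orthogonal to $V_i$. For a function $\varphi:[N]\to\mathbb R$ and a tensor $t$ of order $I-1$, consider the line

$$u(i,n)+\tau\varphi(n)e,\qquad T_i+\tau\,(0,e)\,t^\top.$$

Along this line $\hat f$ changes by exactly $\tau^2\varphi(n_i)\langle t,\tilde u_{-i}\rangle$. The coefficient of $\tau^2$ in $\mathcal R$ is therefore

$$\hat{\mathbb E}\big[r\,\varphi(n_i)\langle t,\tilde u_{-i}\rangle\big]+\frac\lambda2\Big(|t|^2+\hat{\mathbb E}[a_i\varphi(n_i)^2]\Big).$$

By stationarity it is at least $-\varepsilon p_{\min}(|t|^2+\sum_n\varphi(n)^2)$, which is at least $-\frac\lambda2(|t|^2+\hat{\mathbb E}[a_i\varphi(n_i)^2])$. Optimizing the sign and scale of $t$ gives

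$$\big|\hat{\mathbb E}[r\,\varphi(n_i)\langle t,\tilde u_{-i}\rangle]\big|\le2\lambda\,|t|\,\big(\hat{\mathbb E}[a_i\varphi(n_i)^2]\big)^{1/2}.\tag{17}$$

From now on we drop the unused coordinates, so that $\tilde u(i,n)\in\mathbb R^{K+1}$.

**Step 2: The head is bounded independently of $\lambda$.** Multiply (11) by $\hat p_i(n)u(i,n)^\top$, sum over $n$, and use (10). This gives

$$T_i^+(T_i^+)^\top=\hat{\mathbb E}[a_i\,u_iu_i^\top]+\mathrm{negl}.\tag{18}$$

We have $a\le4+2a|u|^2$, as one sees by distinguishing whether $|u|^2\le1/2$. Taking traces in (18) yields $\hat{\mathbb E}a_i\le5+2|T|^2$.

For a unit vector $z$, use (17) with $\varphi(n)=\langle z,\tilde u(i,n)\rangle$. Together with (10), it gives

$$|T_i^\top z|\le2(\hat{\mathbb E}a_i)^{1/2}\max_n|\langle z,\tilde u(i,n)\rangle|+\mathrm{negl}.$$

Put $\Sigma_i=\sum_k\tilde w(i,k)\tilde w(i,k)^\top$. For $\tau\ge\lambda$, let $E_i$ be its spectral projection for $[\tau^2,\infty)$. If $z$ is a unit eigenvector with eigenvalue below $\tau^2$, then $|\langle z,\tilde u(i,n)\rangle|\le\tau+\delta_{\max}\le2\tau$ for all $n$. Summing over these eigenvectors,

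$$|(\mathrm{Id}-E_i)T_i|^2\le25(K+1)\,\tau^2\,(5+2|T|^2).\tag{19}$$

On the other hand,

$$\tau^{2I}\Big|\Big(\bigotimes_iE_i\Big)T\Big|^2\le\Big\langle T,\Big(\bigotimes_i\Sigma_i\Big)T\Big\rangle=\sum_{\boldsymbol k}\hat g(\boldsymbol k)^2\le C.$$

The last bound follows from (9), from $|\hat f-\hat g\circ\Pi|\le L\delta_{\max}$, and from the fact that every class tuple has empirical frequency at least $q_0^I/2$.

Choose $\tau^2=1/(100I(K+1))$, which is allowed when $c$ i s small. The last two displays give $|T|^2\le C+(5+2|T|^2)/4$. Hence

$$|T|\le C,\qquad\hat{\mathbb E}a_i\le C.\tag{20}$$

**Step 3: Reachable functions are learned.** Put $\rho=\hat g-g$, and let $\mathbb E_q$ denote expectation over $\boldsymbol k\sim q_1\otimes\dots\otimes q_I$. Take $\varphi$ in (17) to be the indicator of class $k$. Replace the embeddings by their class means, and then use (6) and (20). We obtain

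$$\big|\mathbb E_q[\rho\,\langle t,\tilde w_{-i}\rang le\mid k_i=k]\big|\le C\lambda|t|\qquad\text{for all }i,k,t.\tag{21}$$

We claim that each reachable function $\varphi$ in slot $i$, of depth at most $IK$, satisfies

$$\max_k|\varphi(k)-\langle z,\tilde w(i,k)\rangle|\le C\lambda\qquad\text{for some }z\text{ with }|z|\le C.\tag{22}$$

For the constant function, take $z$ to be the constant coordinate vector. Suppose now that $\varphi$ is the contraction of functions $\varphi_j$ that satisfy (22) with vectors $z_j$. Put $\ell_j=\langle z_j,\tilde w(j,\cdot)\rangle$.

Replacing each $\varphi_j$ by $\ell_j$ in (1) costs $C\lambda$. Replacing $g$ by $\hat g$ then costs another $C\lambda$, by (21) with $t=\bigotimes_{j\ne i}z_j$. The resulting function is exactly $\langle z,\tilde w(i,\cdot)\rangle$ with

$$z=T_i\bigotimes_{j\ne i}\mathbb E_q[\ell_j\tilde w_j].$$

By (20), $|z|\le C$. This proves (22) by induction on the depth.

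**Step 4: Prediction.** By Definition 1 and (22), each fiber in slot $j$ is within $C\kappa\lambda$ of a function $\langle z,\tilde w(j,\cdot)\rangle$ with $|z|\le C\kappa$.

The table lies in the tensor product of the spans of its fibers. So it is a sum of at most $K^{I-1}$ products $\varphi_1(k_1)\cdots\varphi_I(k_I)$, where $\varphi_2,\dots,\varphi_I$ are fibers and $|\varphi_1|\le C$. Approximating these fibers and applying (21) gives $|\mathbb E_q[\rho g]|\le C\kappa^{I}\lambda$.

Applying (21) with $t=T_1^\top\tilde w(1,k)$ gives $|\mathbb E_q[\rho\hat g]|\le C\lambda$. Hence $\mathbb E_q\rho^2\le C\zeta^2$. Every class tuple has probability at least $q_0^I$, so $\|\rho\|_\infty\le C\zeta$. Since $|\hat f-\hat g\circ\Pi|\le C\delta_{\max}$, part (i) follows.

**Step 5: Recovery.** The map $u\mapsto v$ is $L$-Lipschitz on the admissible set. So embeddings of the same class are within $L\delta_{\max}\le\lambda/2$ of each other.

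For $k\ne k'$, Assumption 1 and (20) give

$$1/C\le\|g_{i,k}-g_{i,k'}\|_\infty\le C|w(i,k)-w(i,k')|+C\zeta.$$

Since $\zeta\le\sqrt c$, the class means are at least a constant apart when $c$ is small. The map $v\mapsto u$ is $1$-Lipschitz, so part (ii) follows.

**Step 6: Analogies.** Put $x'=\sum_n\mu(n)w(i,\Pi_i(n))$, so that $|x-x'|\le\delta_{\max}$, and put $t=(T_i^+)^\top x'$. Because $\mu$ has sum zero,

$$\langle t,\tilde w_{-i}\rangle=\sum_n\mu(n)\,\hat g_{i,\Pi_i(n)}$$

as functions of $\boldsymbol k_{-i}$. Together with Step 4 and (20), this gives $\gamma\le C(|x|+\zeta)$.

It also shows that $|\langle t,\tilde w_{-i}\rangle|\le C(\gamma+\zeta)$ everywhere. Use the projections of Step 2 with $\tau=(\gamma+\zeta)^{1/I}\ge\lambda$. The projection of $t$ by $\bigotimes_{j\ne i}E_j$ has norm at most $C(\gamma+\zeta)\tau^{-(I-1)}=C\tau$. By (19) and (20), the remaining part of $t$ also has norm at most $C\tau$. Now (18) and Jensen's inequality give

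$$C\tau^2\ge|t|^2+\lambda^2\ge\hat{\mathbb E}\langle x',u_i\rangle^2\ge\frac{q_0}2\max_k\langle x',w(i,k)\rangle^2\ge\frac{q_0}2|x'|^4.$$

The last inequality uses $\sum_n|\mu(n)|\le1$. Thus $|x|\le C\sqrt\tau$, which proves (iii). Undoing the negligible displacement of Lemma 6 completes the proof. $\square$

*Proof of Theorem 4.* A linear change of coordinates reduces the statement to $\Lambda=\mathrm{Id}$. On a regular dataset every token occurs, so $\mathcal R$ is coercive in $(T,v)$. All trajectories therefore exist for all positive times and are bounded. Since $\mathcal R$ is real analytic, each trajectory converges to a critical point [16].

We exclude strict saddles by the argument of [15, 18]. The time-one map $\Psi$ of the flow is a local diffeomorphism. At a critical point with a negative Hessian eigenvalue, its derivative $\exp(-\nabla^2\mathcal R)$ has an eigenvalue larger than one. By the center-stable manifold theorem [21, Theorem III.7], this point has a neighborhood such that the points whose forward orbit stays in it lie on a submanifold of positive codimension.

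Countably many of these neighborhoods cover all such critical points. Preimages of null sets under iterates of $\Psi$ are null. So for almost every initialization the limit is $0$-stationary, and Theorem 3 applies. $\square$

*Proof of Example 1.* Since $S/N\to\infty$, the bound (5) holds with some $\varepsilon=o(1)$ and probability tending to one. Also $\mathbb E\,\Pi_i(n_i)=o(1)$ in probability. Put $\varrho^2=|T|^2+\sum_i\hat{\mathbb E}|v_i|^2$. By (5), $\mathbb E|u_i|\le\varrho+o(1)$. Lemma 3 and (8) give, uniformly for $\varrho\le1$,

$$\hat{\mathbb E}[y\hat f]=\Big\langle T,\bigotimes_i\mathbb E[\Pi_i(n_i)\,\tilde u_i]\Big\rangle+o(1)\le\varrho^{I+1}+o(1).$$

Hence $\mathcal R(\theta)-\mathcal R(0)\ge\lambda\varrho^2/2-\varrho^3-o(1)$. At $\varrho=\lambda/4$ this lower bound equals $\lambda^3/64-o(1)$.

On the other hand, $\mathcal R(\theta)-\mathcal R(0)\le C\varrho$ for $\varrho\le1$. The loss does not increase along the flow. So a trajectory that starts with $\varrho\le\lambda^3/(128C)$ never reaches $\varrho=\lambda/4$. Along it, $|\hat f|\le2^{I/2}|T|\le2^{I/2}\lambda$. $\square$
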